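# Global Superlinear Convergence with Affine Scaling Trust Regions for Convex Optimization over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a convex function over a fixed $d$-dimensional polytope, given by linear equations and bounds, using affine scaling trust regions whose centers may be chosen freely. If the objective is minimized exactly on each region, then $(d^2+d/2+o(1))\ln\ln(1/\varepsilon)$ subproblems give relative accuracy $\varepsilon$ for every continuous convex objective. No smoothness, nondegeneracy or second order condition is needed. For radii below one this count is asymptotically optimal among deterministic methods, up to a factor of two. If only values, gradients and Hessians are available, and the objective is compatible with the logarithmic barrier, then $O(d^3(\ln\ln(1/\varepsilon))^2)$ evaluations suffice as $\varepsilon\to0$. The path-following bound for this class is proportional to $\ln(1/\varepsilon)$. We count oracle calls only: choosing the centers takes work exponential in $d$.

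**Key words:** trust region; affine scaling; interior point; superlinear convergence; oracle complexity

We study the convex problem

$$\min f(x)\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le u. \tag{1.1}$$

Its feasible set $\Omega$ is a polytope of dimension $d$, and $r$ of the bounds are finite. Let $D(x)$ be the diagonal matrix whose $i$-th entry is the distance from $x_i$ to its nearest bound. The affine scaling trust region is

$$T(x,\Delta)=\{z\in\Omega:\ \|D(x)^{-1}(z-x)\|\le\Delta\}. \tag{1.2}$$

Gu and Zhu [1], following Bonnans and Pola [2], minimize a quadratic model over the strictly feasible part of (1.2). Their aim is a method that converges both globally and superlinearly.

The known superlinear results for such methods are asymptotic. They assume regularity at the solution [3, 4] or a linear objective [5]. Monteiro and Wang [6] prove a linear rate under an invariance condition on the Hessian. The known rates that hold uniformly over large nonlinear classes are also linear. Path following takes $O(\sqrt r\ln(r/\varepsilon))$ Newton steps for objectives compatible with the logarithmic barrier [7]. Cutting planes take $O(d\ln(1/\varepsilon))$ subgradients for arbitrary convex objectives [8].

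There is an obstruction to doing better. If $\Delta<1$ and each center lies in the preceding region, then every slack keeps at least a fraction $1-\Delta$ of its value at each step. Convergence to a boundary point is then at best linear. We show that a different choice of centers gives superlinear convergence, uniformly over all convex objectives.

Normalize $f$ to have range at most 1. Let $N(\varepsilon,\Delta)$ be the least number of centers with which a deterministic method can always find a point within $\varepsilon$ of the optimal value, if each center $x$ reveals $f$ on all of $T(x,\Delta)$. Under Assumptions 1 and 2 below we prove the following.

1. For every fixed $\Omega$ and $0<\Delta<1$, as $\varepsilon\to0$,
$$\tfrac12d(d+1)-o(1)\ \le\ \frac{N(\varepsilon,\Delta)}{\ln\ln(1/\varepsilon)}\ \le\ d\left(d+\tfrac12\right)+o(1).$$
If $r=O(d)$ and $1\le\Delta^2\le d/2$, the ratio is asymptotically of order $d^2/\Delta^2$. The upper bounds use only a minimizer of $f$ on each region and its value (Theorems 3.4 and 5.1).
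2. For barrier-compatible objectives, quadratic models suffice. The number of evaluations of $f,\nabla f,\nabla^2f$ is $O(d^3(\ln\ln(1/\varepsilon))^2)$ as $\varepsilon\to0$ (Theorem 4.3). To my knowledge, no bound $o(\ln(1/\varepsilon))$ was known for this class.
3. For general convex objectives an initial linear phase is unavoidable. On the simplex with $n$ variables and $1\le\Delta\le\sqrt{n/8}$, it lasts $\Omega(n)$ iterations (Theorem 6.1).

These results concern information, not running time. They improve on path following only when $\ln(1/\varepsilon)$ exceeds a polynomial in the dimension. Unlike [1], we require convexity.

Several ingredients are borrowed. Minimization over Euclidean balls was studied as an oracle in [9]. Cutting at a centerpoint of a set of candidates appears in [10, 11]. Lemma 3.1 is a quantitative form of the polynomial volume growth of a polytope in its Hilbert metric [12]. Ye [13] obtained doubly logarithmic bounds in one variable by combining a search on the exponent with Newton's method. The counting of scales in Section 4 is in the spirit of [14]. The lower bounds use resisting oracles [8] and a stretched grid [15].

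Section 2 states the algorithm and Section 3 proves its convergence. Section 4 treats quadratic models, Section 5 proves the lower bound, and Section 6 treats moderate accuracy.

## 2 Algorithm

**Assumption 1** The set $\Omega$ is bounded, $d\ge1$, and some feasible point satisfies $l<x<u$. Every variable has at least one finite bound.

**Assumption 2** The function $f$ is convex and continuous on $\Omega$, and $\max_\Omega f-\min_\Omega f\le1$.

Both assumptions hold throughout, and $0<\varepsilon\le1/16$. An *$\varepsilon$-solution* is a point of $\Omega$ with $f\le f_*+\varepsilon$, where $f_*=\min_\Omega f$.

Let $s_1,\dots,s_r$ be the slacks of the finite bounds. Relative to a strictly feasible center $x$, put

$$\rho_j(z)=\frac{s_j(z)}{s_j(x)},\qquad \|z-x\|_x^2=\sum_{j=1}^r(\rho_j(z)-1)^2 .$$

This defines a norm on $\mathcal N(A)$, and $\|D(x)^{-1}h\|\le\|h\|_x$.

The analytic center $x^c$ satisfies $\sum_js_j(z)/s_j(x^c)=r$ for all $z\in\Omega$. Put $\Omega_\varepsilon=(1-\varepsilon/2)\Omega+(\varepsilon/2)x^c$. Then

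$$s_j\le r\,s_j(x^c)\ \text{ on }\Omega,\qquad s_j\ge\tfrac\varepsilon2\,s_j(x^c)\ \text{ on }\Omega_\varepsilon. \tag{2.1}$$

A finite set $C\subset\Omega_\varepsilon$ is a *$\delta$-net* if each $z\in\Omega_\varepsilon$ has a point $z'\in C$ with $|s_j(z)/s_j(z')-1|\le\delta$ for all $j$.

A *cut of depth $\sigma$ at $x$* consists of a point $y\in\Omega$ and a unit vector $w\in\mathbf R^r$ such that

$$z\in\Omega,\ f(z)<f(y)\quad\Longrightarrow\quad\sum_jw_j(\rho_j(z)-1)\ge\sigma. \tag{2.2}$$

**Initialization step**

Given $\varepsilon$ and $\sigma>0$, set $\delta=\min\{1,\sigma\}/(4\sqrt r)$. Let $C_0$ be the $\delta$-net of Lemma 3.1, and set $k=0$.

**Main step**

(1) If $C_k$ is empty, return the best of $y_0,\dots,y_{k-1}$.

(2) Choose $x_k\in\operatorname{conv}C_k$ by Lemma 3.2, with $\alpha=\sigma/2$.

(3) Obtain either an $\varepsilon$-solution, and return it, or a cut $(y_k,w)$ of depth $\sigma$ at $x_k$.

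(4) Let $C_{k+1}$ consist of those $z\in C_k$ for which

$$\sum_jw_j(\rho_j(z)-1)+\delta\sum_j|w_j|\rho_j(z)\ge\sigma. \tag{2.3}$$

Increase $k$ by one and go to (1).

**Remark** The second sum in (2.3) allows for rounding to the net. Since slacks are nonnegative, this allowance is affine in $z$, so (2.3) is still a half-space. The depth $\sigma$ ensures that this half-space still excludes $x_k$. Step (3) is implemented in Theorem 3.4 and in Section 4.

## 3 Global convergence

**Lemma 3.1** For $0<\delta\le1$ there is a $\delta$-net with at most $(9r\ln(2r/\varepsilon)/\delta)^d$ points.

**Proof** Let $a_j$ be the linear part of $s_j$ on $\mathcal N(A)$. These forms span the dual space. For $z\in\Omega_\varepsilon$, choose a set $B(z)$ of $d$ indices maximizing the absolute determinant of the forms $a_i/s_i(z)$. By Cramer's rule, every $a_j/s_j(z)$ is a combination of the chosen forms with coefficients in $[-1,1]$.

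By (2.1), each $\ln s_i(z)$ ranges over an interval of length at most $\ln(2r/\varepsilon)$. Divide this interval into at most $3d\ln(2r/\varepsilon)/\delta$ pieces of length at most $\ln(1+\delta/d)$. Classify $z$ by $B(z)$ and by the pieces containing $\ln s_i(z)$ for $i\in B(z)$. Select one point $z'$ from each nonempty class.

If $z$ is in the class of $z'$, then $|a_i(z-z')|/s_i(z')\le\delta/d$ for $i\in B(z')$. Hence $|a_j(z-z')|/s_j(z')\le\delta$ for every $j$. The count follows from $\binom rd\le(er/d)^d$. □

**Lemma 3.2** Let $C$ be a nonempty finite set of strictly feasible points. Let $\alpha>0$ and $\gamma=\max\{1/d,\ \alpha^2/(r+\alpha\sqrt r)\}$. There is $x\in\operatorname{conv}C$ such that $|Z|\le|C|/(1+\gamma)$ for every $Z\subset C$ whose convex hull misses $\{z:\|z-x\|_x\le\alpha\}$.

**Proof** By the centerpoint theorem [16], there is a point $x$ such that every closed half-space containing $x$ contains at least $|C|/(d+1)$ points of $C$. Such a point lies in $\operatorname{conv}C$. This settles the case $\gamma=1/d$.

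In the other case put $c=\alpha^2+\alpha\sqrt r$. For $x\in\operatorname{conv}C$, let $\pi$ be the probability distribution on $C$ proportional to $1/(c+\sum_j\rho_j(z))$. By Brouwer's theorem we can choose $x$ with $x=\sum_z\pi(z)z$. Then $\sum_z\pi(z)\rho_j(z)=1$ for each $j$, and therefore

$$\pi(z)\Big(c+\sum_j\rho_j(z)\Big)=\frac{c+r}{|C|}\qquad(z\in C).$$

Suppose that $|Z|\ge|C|/(1+\gamma)$, that is, $|C\setminus Z|\le\alpha^2|C|/(c+r)$. Put $t_0=\sum_{z\notin Z}\pi(z)$ and $t_j=\sum_{z\notin Z}\pi(z)\rho_j(z)$. These numbers lie in $[0,1]$, and $ct_0+\sum_{j\ge1}t_j\le\alpha^2$. In particular $t_0\le\alpha^2/c<1$, which gives $rt_0/(1-t_0)^2\le c$.

The $\pi$-average $\bar z$ of $Z$ satisfies $\rho_j(\bar z)-1=(t_0-t_j)/(1-t_0)$. Convexity of the square gives $(t_j-t_0)^2\le t_j(1-t_0)^2+t_0^2$. Thus

$$\|\bar z-x\|_x^2\le\sum_{j\ge1}t_j+\frac{rt_0^2}{(1-t_0)^2}\le\sum_{j\ge1}t_j+ct_0\le\alpha^2 .$$

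So $\operatorname{conv}Z$ meets the ball. □

**Lemma 3.3** Put $\gamma=\max\{1/d,\ \sigma^2/(4r+2\sigma\sqrt r)\}$. The algorithm returns an $\varepsilon$-solution, and the number of executions of step (3) is at most

$$1+\frac{d}{\ln(1+\gamma)}\,\ln\frac{36\,r^{3/2}\ln(2r/\varepsilon)}{\min\{1,\sigma\}}. \tag{3.1}$$

**Proof** If $\|z-x_k\|_{x_k}\le\sigma/2$, the left side of (2.3) is at most $\sigma/2+\delta(\sqrt r+\sigma/2)\le7\sigma/8$. So $\operatorname{conv}C_{k+1}$ misses this ball, and $|C_{k+1}|\le|C_k|/(1+\gamma)$. Together with Lemma 3.1 this gives (3.1).

It remains to check the point returned in step (1). Let $x_*$ be optimal and put $z=(1-\varepsilon/2)x_*+(\varepsilon/2)x^c$. Then $f(z)\le f_*+\varepsilon/2$. Let $z'$ be its net point. At every center,

$$w_j\rho_j(z)\le w_j\rho_j(z')+\delta|w_j|\rho_j(z').$$

If $f(y_k)>f(z)$, then (2.2) shows that $z'$ satisfies (2.3). Since $z'$ is eventually deleted, some $y_k$ has $f(y_k)\le f(z)$. □

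**Theorem 3.4** Under Assumptions 1 and 2, let $\Delta>0$. Step (3) can be performed with $\sigma=\Delta$ by minimizing $f$ once over $T(x_k,\Delta)$. Hence $N(\varepsilon,\Delta)$ is at most (3.1) with $\sigma=\Delta$, and

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon,\Delta)}{\ln\ln(1/\varepsilon)}\le\frac d{\ln(1+\gamma)}\le d\left(d+\tfrac12\right).$$

**Proof** Let $y$ minimize $f$ over $T(x,\Delta)$, and put $D=D(x)$ and $v=D^{-1}(y-x)$. If $\|v\|<\Delta$, then $y$ is a local minimizer on $\Omega$, and hence optimal.

Otherwise take $z\in\Omega$ with $f(z)<f(y)$. Every point of the segment $(y,z]$ has value below $f(y)$, so it lies outside the ellipsoid. Therefore $v^TD^{-1}(z-y)\ge0$, that is, $v^TD^{-1}(z-x)\ge\Delta^2$.

The $i$-th component of $D^{-1}(z-x)$ is $\pm(\rho_j(z)-1)$, where $j$ is a bound nearest to $x_i$. Take $w_j=\pm v_i/\Delta$ for these indices and $w_j=0$ for the others. This gives (2.2). Now apply Lemma 3.3 and the inequality $1/\ln(1+1/d)\le d+\frac12$. □

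**Remark** Run the algorithm successively with $\varepsilon_j=\exp(-\exp2^j)$, $j\ge1$, keeping the best point found. After $k$ subproblems the error is at most $\exp(-\exp(ck/d^2))$ for all $k\ge k_0(d,r,\Delta)$, with an absolute constant $c>0$. Thus a single method has R-order at least $1+c/d^2$ in function values, uniformly in $f$.

## 4 Convergence with quadratic models

We now use only $f$, $\nabla f$ and $\nabla^2f$. Up to the normalization of $\beta$, the next condition is the compatibility condition of Nesterov and Nemirovskii [7].

**Assumption 3** The function $f$ is $C^3$ at strictly feasible points $x$, and for a known $\beta\ge1$,

$$|\nabla^3f(x)[h,h,h]|\le\beta\|h\|_x\,h^T\nabla^2f(x)h\qquad(h\in\mathcal N(A)).$$

This class is closed under sums. It contains convex quadratics and, when $l_i=0$, the terms $x_i\ln x_i$ and $x_i^p$ with $p\ge1$. The Hessian may be singular or unbounded.

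Fix a center $x\in\Omega_\varepsilon$. Choose a linear map $U:\mathbf R^d\to\mathcal N(A)$ with $\|Uv\|_x=\|v\|/(2\beta)$, and put $F(v)=f(x+Uv)$. For $\|v\|<1$, every slack at $x+Uv$ exceeds half its value at $x$. Hence

$$|\nabla^3F(v)[h,h,h]|\le\|h\|\,h^T\nabla^2F(v)h. \tag{4.1}$$

Along a unit speed line, the second derivative of $F$ therefore changes by a factor at most $e^{1/2}$ over a distance $1/2$. A second difference of $F$ is at most 2. It follows that $\nabla^2F(v)\preceq8\sqrt e\,I\preceq14I$ for $\|v\|<1/2$.

By (4.1), the function $F/\nu+\|\cdot\|^2/2$ satisfies the self-concordance inequality for every $\nu>0$. Write $g,H$ for the gradient and Hessian of $F$ at $v$, and $g_+,H_+$ for those at $v+h$. Suppose both points lie in the unit ball and $t_\nu^2:=h^THh/\nu+\|h\|^2<1$. The standard estimates along a segment [17, §4.1] give, with $E=g_+-g-Hh$,

$$H_++\nu I\succeq(1-t_\nu)^2(H+\nu I),\qquad E^T(H+\nu I)^{-1}E\le\frac{\nu t_\nu^4}{(1-t_\nu)^2}. \tag{4.2}$$

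Put $P(\nu)=g^T(H+\nu I)^{-1}g$, $\ \tau=(\varepsilon^2/(5\beta r^{3/2}))^2$ and $R_m=10^{12(m-d)-6}$. The constants are not optimized.

**Inner procedure** Start with $v=0$ and $m=0$.

(a) Set $R=R_m$. Let $\mu>0$ be the unique solution of $P(\mu)=R^2\mu$, or let $\mu=0$ if $g=0$. If $\mu\le\tau$, stop.

(b) If $\|(H+\mu I)^{-1}g\|\ge10^{-4}R$, stop.

(c) Call an eigenvalue of $H$ *large* if it is at least $10^4\mu$. Reset $m$ to the number of large eigenvalues, and let $a$ be the smallest of them. Put $\nu=\sqrt{a\mu}$ and $h=-(H+\nu I)^{-1}g$. Replace $v$ by $v+h$ and go to (a).

The step $h$ solves a quadratic trust region subproblem with multiplier $\nu$.

**Lemma 4.1** The procedure stops after $O(d\ln\ln(1/\tau))$ steps, and $\|v\|\le4\cdot10^{-6}R$ whenever (a) is executed.

**Proof** We argue by induction on the steps, so that all points used lie in the ball of radius $1/2$. Consider an execution of (c). Since test (b) failed, the eigenvalues that are not large contribute at most

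$$(10^4+1)10^{-8}R^2\mu\le2\cdot10^{-4}R^2\mu \tag{4.3}$$

to $P(\mu)=R^2\mu$. So a large eigenvalue exists. Put $q=\mu/a\le10^{-4}$. From $h^T(H+\nu I)h=P(\nu)\le R^2\mu$ we get

$$t_a\le t_\mu\le R,\qquad\|h\|\le t_\nu\le Rq^{1/4}. \tag{4.4}$$

Also $g_+=-\nu h+E$. A subscript $+$ will denote quantities at the next step.

*The count $m$ never decreases.* By induction $R_+\ge R$. In an eigenbasis of $H$, the components of $-\nu h$ are those of $g$ multiplied by $\nu/(\lambda+\nu)$. This factor is at most 1, and it is at most $\sqrt q$ for large $\lambda$. By (4.2) at level $\mu$ and (4.3),

$$\sqrt{P_+(\mu)}\le\frac1{1-R}\Big(\sqrt{3\cdot10^{-4}}+\frac R{1-R}\Big)R\sqrt\mu\le\frac{R\sqrt\mu}4 .$$

Hence $P_+(\mu/4)\le4P_+(\mu)\le R_+^2\mu/4$, and so $\mu_+\le\mu/4$. By (4.2) again, the $m$-th largest eigenvalue of $H_+$ is at least $a/2$. It is therefore large at the next step.

*While $m$ is constant, $q$ decreases superlinearly.* Suppose that the next step also reaches (c), with the same count. Then $a_+\ge a/2$. For $\lambda\ge a/2$ we have $1/(\lambda+\mu_+)\le3/(\lambda+a)$. So (4.3) at the next step gives $0.99R_+^2\mu_+\le3P_+(a)$. By (4.2) at levels $a$ and $\nu$, and by (4.4),

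$$\sqrt{P_+(a)}\le\frac1{1-R}\Big(\frac{\nu\|h\|}{\sqrt a}+\frac{\sqrt\nu\,t_\nu^2}{1-R}\Big)\le1.01\,R\sqrt\mu\,q^{1/4}.$$

Combining these inequalities,

$$q_+\le7(R/R_+)^2q^{3/2}. \tag{4.5}$$

Thus $49q_+\le(49q)^{3/2}$, while always $\tau/14\le q\le10^{-4}$. A run of steps with the same count therefore has length $O(\ln\ln(1/\tau))$. There are at most $d$ runs.

*The total movement is small.* The first step of the run with count $m$ uses $R\le10^{-12}R_m$. By (4.5), the second step has $q\le10^{-24}$, and each later step divides $q$ by at least 14. By (4.4), the run moves $v$ by at most $3\cdot10^{-6}R_m$. Summing over the runs so far proves the bound on $\|v\|$. □

**Lemma 4.2** If the procedure stops in (a), then $x+Uv$ is an $\varepsilon$-solution. If it stops in (b), then $O(\ln\ln(1/\tau))$ further evaluations give a cut of depth $10^{-12(d+1)}/\beta$ at $x$.

**Proof** In case (a), $\|g\|^2\le(14+\mu)R^2\mu\le\tau$. By (2.1), every point $x+Uv'$ of $\Omega$ has $\|Uv'\|_x\le2r^{3/2}/\varepsilon$. Hence $\|v'-v\|\le5\beta r^{3/2}/\varepsilon$, and convexity gives $F(v')\ge F(v)-\varepsilon$.

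In case (b), apply Newton's method to $G(z)=F(z)/\mu+\|z-v\|^2/2$, starting at $v$. The first step is $\hat h=-(H+\mu I)^{-1}g$, and its Newton decrement is $R\le10^{-6}$. By (4.2), a step with decrement $\lambda$ is followed by one with decrement at most $\lambda^2/(1-\lambda)^2$.

Since $\nabla^2G\succeq I$, the later steps have total length at most $2R^2$. Since $\nabla^2G\preceq(1+14/\tau)I$, after $O(\ln\ln(1/\tau))$ steps we reach a point $z$ with

$$\|z-v-\hat h\|\le2\cdot10^{-6}R,\qquad\|\nabla G(z)\|\le10^{-6}R .$$

Put $p=-\nabla F(z)/\mu=z-v-\nabla G(z)$. Then $\|p\|\ge9.7\cdot10^{-5}R$, and $\|z-p\|\le5\cdot10^{-6}R$ by Lemma 4.1. If $x+Uv'\in\Omega$ and $F(v')<F(z)$, convexity gives

$$\frac{p^Tv'}{\|p\|}>\frac{p^Tz}{\|p\|}\ge9\cdot10^{-5}R .$$

The map $v'\mapsto2\beta\,(\rho_j(x+Uv')-1)_j$ is a linear isometry into $\mathbf R^r$. Let $w$ be the image of $p/\|p\|$, and put $y=x+Uz$. Since $R\ge R_0$, (2.2) holds with the stated depth. □

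**Theorem 4.3** Under Assumptions 1–3, the algorithm finds an $\varepsilon$-solution with

$$O\Big(d^3\big(d+\ln(\beta r)+\ln\ln(1/\varepsilon)\big)^2\Big)$$

evaluations of $f,\nabla f,\nabla^2f$ at strictly feasible points. The implied constant is absolute.

**Proof** Put $L=d+\ln(\beta r)+\ln\ln(1/\varepsilon)$ and $\sigma=10^{-12(d+1)}/\beta$. All centers lie in $\Omega_\varepsilon$. By Lemmas 4.1 and 4.2, step (3) costs $O(dL)$ evaluations. By Lemma 3.3, it is executed $O(d^2L)$ times. □

## 5 Optimality of the rate

**Theorem 5.1** Let $\Omega$ satisfy Assumption 1. Let $0<\Delta<\sqrt d$ and $p=\lfloor\Delta^2\rfloor+1$. For deterministic methods on the class of Assumption 2,

$$\liminf_{\varepsilon\to0}\frac{N(\varepsilon,\Delta)}{\ln\ln(1/\varepsilon)}\ge c_*:=\frac{(d+p)(d-p+1)}{2p}.$$

**Proof** We maintain a set of possible minimizers and answer each query with an affine function that excludes few of them. Constants may depend on $\Omega$ and $\Delta$. Put

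$$c=p-\Delta\sqrt p>0,\qquad\omega=\frac c{2(d+1)(1+\Delta)},\qquad W=\max\Big\{2d(1+\Delta),\ \frac d\omega\Big\}.$$

Choose $\eta>0$ such that $(1-\eta)j/(j+p)\ge e^{-p/j}$ for $p\le j\le d$.

*Candidates.* Choose faces $\Omega=\Omega^d\supset\dots\supset\Omega^0$ with $\dim\Omega^i=i$, and slacks $\xi_i$ with $\Omega^{i-1}=\Omega^i\cap\{\xi_i=0\}$. Then $\xi_1,\dots,\xi_d$ are affine coordinates on $\{Ax=b\}$, so they belong to distinct variables. Put $\xi_0=1$.

In the expansion $\sum_ic_i\xi_i$ of any slack, the first nonzero coefficient $c_i$ is positive, because the slack equals $c_i\xi_i$ on $\Omega^i$. So for a sufficiently large $M>W^2$, every point with $0<\xi_i\le\xi_{i-1}/M$ for $1\le i\le d$ is feasible.

For a large integer $K$, start with the set $C\subset\Omega$ of the $K^d$ points

$$\xi_i=M^{-a_i},\qquad a_i\in\{(i-1)K+1,\dots,iK\},$$

and put $a_0=0$. We also maintain a partition of $\{0,\dots,d\}$ into blocks, such that $a_i-a_j$ is constant on $C$ when $i,j$ share a block. Initially the blocks are singletons. Let $k$ be the number of blocks not containing 0. Then $|C|\le K^k$.

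*Answering a query $x$.* We find an affine function $\ell$ that is positive on $T=T(x,\Delta)$, and we keep only candidates with $\ell\le0$.

If some $\xi_i(x)\le M^{-dK}/(2+2\Delta)$, take $\ell=M^{-dK}-\xi_i$. It is at least $M^{-dK}/2$ on $T$, and it keeps every candidate.

Otherwise write $\rho_i=\xi_i/\xi_i(x)$ for $0\le i\le d$. On $T$ we have $\rho_i\ge0$ and $\sum_i(\rho_i-1)^2\le\Delta^2$. Call a candidate *tied* if $\rho_i/\rho_j\in[1/W,W]$ for some $i,j$ in different blocks. Since $M>W^2$, a tie between $i$ and $j$ determines $a_i-a_j$.

If more than $\eta|C|$ candidates are tied, then one pair $i,j$ accounts for at least $\eta|C|/(d+1)^2$ of them. Restrict $C$ to those candidates and merge the two blocks. Repeat until at most $\eta|C|$ candidates are tied.

Each untied candidate has a *leading block*. This block contains its largest $\rho_i$, which exceeds $W\rho_j$ for all $j$ in other blocks. Suppose that $k\ge p$. Consider

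$$\ell_0=2d(1+\Delta)-\sum_{i=1}^d\rho_i,\qquad\ell_S=\sum_{i\in S}\rho_i-\omega\sum_{j\notin S}\rho_j,$$

where $S$ is a union of $p$ blocks not containing 0. On $T$ we have $\ell_0\ge1$. Any $p$ of the $\rho_i$ sum to at least $c$ on $T$, so $\ell_S\ge c/2$ there.

An untied candidate satisfies $\ell_0\le0$ unless its leading block contains 0. It satisfies $\ell_S\le0$ unless its leading block lies in $S$. Choose $\ell_0$ with probability $p/(k+p)$, and otherwise choose $S$ uniformly. Each untied candidate is then lost with probability at most $p/(k+p)$. Some choice therefore keeps at least a fraction $(1-\eta)k/(k+p)$ of $C$, and we make that choice.

*Counting queries.* Define

$$\Psi=\frac1p\int_{(p-1)\ln K}^{\ln|C|}\Big\lceil\frac t{\ln K}\Big\rceil\,dt .$$

Initially $\Psi=c_*\ln K$. While $\Psi>0$, the integer $j=\lceil\ln|C|/\ln K\rceil$ satisfies $p\le j\le k$. The choice of $\ell$ then lowers $\ln|C|$ by at most $p/j$, and so lowers $\Psi$ by at most 1. There are at most $d$ merges in all, and each lowers $\Psi$ by $O(1)$. We can therefore answer $N=c_*\ln K-O(1)$ queries and still have a candidate $z_*$.

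*The objective.* Each function $\ell$ is $O(M^{dK})$ in absolute value on $\Omega$. After rescaling, the answers $\ell_1,\dots,\ell_N$ satisfy

$$|\ell_t|\le1\ \text{ on }\Omega,\qquad\ell_t\ge\zeta\ \text{ on }T(x_t,\Delta),\qquad\ell_t(z_*)\le0,$$

where $\zeta=e^{-c'K}$ and $c'>0$ is a constant. Put

$$f=\max\{0,\ \ell_1,\ \zeta\ell_2,\ \dots,\ \zeta^{N-1}\ell_N\}.$$

This function satisfies Assumption 2, and $f_*=0$. On $T(x_t,\Delta)$ the term with $\ell_t$ is at least $\zeta^t$, and all later terms are at most $\zeta^t$. So $\ell_1,\dots,\ell_t$ determine the reply to query $t$, and all replies agree with $f$.

Treat the output of a method using $N-1$ centers as query $N$, with $T$ replaced by that single point. Its error is at least $\zeta^N$. Take $K=\lfloor\ln(1/\varepsilon)/(\ln\ln(1/\varepsilon))^2\rfloor$. Then $\zeta^N>\varepsilon$ for small $\varepsilon$, and $N=(c_*-o(1))\ln\ln(1/\varepsilon)$. □

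The functions constructed here are nonsmooth. I do not know whether the square in Theorem 4.3 is necessary under Assumption 3.

## 6 Moderate accuracy

**Theorem 6.1** (i) Under Assumptions 1 and 2, if $1\le\Delta\le r$, then $N(\varepsilon,\Delta)=O(\sqrt{r/\Delta}\,\ln(r/\varepsilon))$.

(ii) Let $\Omega=\{x\in\mathbf R^n:x\ge0,\ \sum_ix_i=n\}$, with $n\ge512$ and $1\le\Delta\le\sqrt{n/8}$. Then

$$N(\varepsilon,\Delta)\ge\min\Big\{\frac n2,\ \frac1{32}\sqrt{\frac n\Delta}\,\ln\frac1\varepsilon\Big\}-1 .$$

**Proof** (i) Let $x(\mu)$ minimize $f-\mu\sum_j\ln s_j$. Then $f(x(\mu))\le f_*+r\mu$, and $x(\mu)$ can be computed from any revealed region that contains it.

Relative to $x^c$, the point $x(4)$ satisfies $\sum_j(\rho_j-1-\ln\rho_j)\le1/4$. This forces $\rho_j\le2$, and there each term is at least $(\rho_j-1)^2/4$. Hence $x(4)\in T(x^c,1)$.

Now put $\theta=1-\frac13\sqrt{\Delta/r}$, and take the ratios $\rho_j$ of $x(\theta^2\mu)$ relative to $x(\mu)$. Monotonicity of $\partial f$ gives $\sum_j(\theta^2/\rho_j-1)(\rho_j-1)\ge0$, that is,

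$$\sum_j\frac{(\rho_j-\theta)^2}{\rho_j}\le r(1-\theta)^2=\frac\Delta9 .$$

Thus $\rho_j\le2+\Delta/9\le3\Delta$, and the two points are at local distance at most $\Delta/\sqrt3+\sqrt\Delta/3\le\Delta$. So each query multiplies $\mu$ by $\theta^2$, which proves (i).

(ii) Put $\delta=4\sqrt{\Delta/n}\le1/2$, $\ \kappa=\delta/(8\Delta)$ and $b_t=(1-\delta)^t$. Consider $N\le n/2$ queries, the last being the output. Start with $J_1=\{1,\dots,n-1\}$. At query $t$, with center $x$, choose $i_t\in J_t$ minimizing $x_i$, and put $J_{t+1}=J_t\setminus\{i_t\}$. Define

$$S_t(z)=\frac1n\sum_{i\in J_t}z_i,\qquad f_t(z)=b_t\max\{b_t-\kappa z_{i_t},\ 2S_t(z)-b_t\}.$$

Let $z\in T(x,\Delta)$. If $x_{i_t}\le4b_t$, then $\kappa z_{i_t}\le\delta b_t$. Otherwise $nS_t(z)\ge4b_t(|J_t|-\Delta\sqrt{|J_t|})\ge nb_t$. In both cases $f_t(z)\ge b_tb_{t+1}$.

For $s>t$ we have $S_s\le S_t$ on $\Omega$, and

$$b_s(2S_t-b_s)\le\max\{b_t(2S_t-b_t),\ b_tb_s\}.$$

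Hence $f_s\le f_t$ on the $t$-th region. The replies are therefore consistent with $f=\frac12\max\{0,f_1,\dots,f_N\}$, which satisfies Assumption 2.

Take $z_{i_t}=b_t/\kappa$ for $t\le N$, and put the remaining mass on coordinate $n$. Since $\kappa\delta n=2$, this point is feasible and has $S_t\le b_t/2$ for all $t$. So $f_*=0$. The error of the output is at least $\frac12b_Nb_{N+1}\ge\frac14e^{-4\delta N}$. This exceeds $\varepsilon$ when $N<\ln(1/\varepsilon)/(8\delta)$. □
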